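# A Square-Root Limit on Solving Imperfect Information Games by Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many rounds of communication are needed to solve a zero-sum game of imperfect information when each of its $m$ subgames is given to a separate machine. With perfect information one round is enough. We prove that with one private card, drawn from a deck of polylogarithmic size, every algorithm needs $m^{1/2-\delta}$ rounds to reach accuracy $m^{-1/2}$, for any fixed $\delta>0$. This holds even with unlimited local computation and quasipolynomially long messages, and the exponent is optimal. Assuming that computations with little memory can be inherently sequential, we prove the same square-root limit for all parallel algorithms with polynomially many processors, whether or not they use decomposition.

## Introduction

There are two reasons to break a large game into subgames. One is that each piece fits in memory. The other, stressed in (Jackson 2014), is that the pieces can go to different machines, so that a larger game calls for more machines and not for more time. Jackson's algorithm solves a coarse version of the game and then resolves the subgames independently. It has no guarantee once the abstraction changes between the two passes. CFR-D (Burch, Johanson, and Bowling 2014) has a guarantee, but it resolves the subgames many times in succession.

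Can any method be sound and still use few passes? There is a good reason to hope so. In poker a subgame interacts with the rest of the game only through one probability and one value per private hand, and the number of hands is tiny compared with the game. One might expect the number of passes to be polynomial in the number of hands, the depth of the game and $\log(1/\epsilon)$, where $\epsilon$ is the accuracy.

We show that this is false. In our games player 1 is dealt one of $\mathrm{polylog}(m)$ private cards, and everything afterwards is public. Solving them takes nearly $\sqrt m$ rounds, whatever the machines compute between rounds. A classical interior point method attains this number. In the worst case, then, the tree structure of a poker-like game does not reduce the exponent at all.

The proof encodes a computation of $T$ steps in a game with about $T^2$ subgames. The main difficulty is that a small deck can describe the state of the computation only approximately, and the errors compound from step to step. We give a recursive construction in which they do not.

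## Extensive Games

We consider finite two-player zero-sum extensive games with perfect recall. Payoffs lie in $[-1,1]$ and are stated for player 1, who maximizes. The value of the game is $V$. Logarithms are to base 2.

**Definition 1.** *A strategy profile is an **$\epsilon$-equilibrium** if player 1's strategy guarantees at least $V-\epsilon$ and player 2's guarantees at most $V+\epsilon$.*

**Definition 2.** *A **subgame** is a set of histories that is closed under taking descendants and contains every information set that it meets. Its **width** is the number of its root histories. Given disjoint subgames $S_1,\dots,S_m$, the remaining histories form the **trunk**.*

Subgames are called subtrees in (Jackson 2014).

**Definition 3.** *A **one-card game** with $H$ hands begins with chance dealing player 1 one of $H$ private cards, uniformly at random. Both players observe all later actions and chance events, and the legal actions do not depend on the card.*

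In a one-card game, the subgame that follows a sequence of public events has width $H$.

## Coordination Problem

There are $m$ machines. All of them know the trunk, and machine $i$ also knows $S_i$. In each **round**, every machine performs an arbitrary computation and broadcasts a message of $B$ bits. The machines have unlimited memory and may share random bits.

A protocol **solves the game to accuracy $\epsilon$** if it does one of the following with probability at least $2/3$:

- It estimates $V$ to within $\epsilon$ from the messages.
- It produces an $\epsilon$-equilibrium. The strategies in the trunk are determined by the messages, and each machine outputs the strategies in its own subgame.

Some limit on $B$ is needed, since otherwise each machine could broadcast its whole subgame. Our lower bound allows $B$ to exceed every polynomial in $m$.

## Approaches to Decomposition

### Two Pass Approaches

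In (Jackson 2014) a coarse solution supplies values that guide the resolving of each subgame. If the abstraction of each subgame is built locally and fits in a message, this takes a constant number of rounds. Safe resolving (Burch, Johanson, and Bowling 2014; Brown and Sandholm 2017) bounds the final exploitability in terms of the quality of the supplied values. Our question is how long it takes to find good values.

### Iterative Approaches

An iteration of CFR (Zinkevich et al. 2007) or of CFR-D is one round, in which each machine reports the counterfactual values at its roots. Heads-up limit hold'em was solved by a distributed computation of this kind (Tammelin et al. 2015). Recent work speeds up each iteration with parallel hardware (Kim and Sandholm 2026; Li and Huang 2026), but the iterations still run one after another.

### Interior Point Approach

Machines can also report second-order information. It is known that a sum of convex functions of dimensions $d_i$ can be minimized in roughly $(\sum_i d_i)^{1/2}$ interior point iterations (Nesterov and Nemirovskii 1994; see the discussion in Dong et al. 2022). Theorem 1 records what this gives for games: $m$ subgames of width $H$ can be solved in $O(\sqrt{mH}\log(mH/\epsilon))$ rounds. We claim no novelty for the method. Appendix One has the proof.

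## Our Approach

### Prices

Fix integers $a\ge2$ and $k\ge 1$, and let $T=a^k$. Take functions $f_0,\dots,f_{T-1}$ from $\{0,1\}^{n_0}$ to itself. Put $x_0=0$ and $x_{t+1}=f_t(x_t)$. The **output** of this chain is the first bit of $x_T$. We build a game whose value reveals the output, although each subgame depends on only one $f_t$.

Player 1 secretly sets a price for every state at every time. The initial state is free, and a final state is worth its first bit. At a random step $t$, player 2 buys a state and sells its image under $f_t$. If the output is 1, following the true chain earns player 2 an average of $1/T$. If the output is 0, player 1 can prevent all profit by pricing true states at 0 and false states at 1.

Such prices need as many parameters as there are states, and each parameter will cost us a hand. With $\mathrm{poly}(n_0/\gamma)$ parameters, fingerprints can price all false states between $1/(1+\gamma)$ and $1$. To prevent profit, these prices must then fall by a factor $1+\gamma$ at each step. Over a long chain their range becomes exponentially large.

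Our remedy is to make player 2 announce a short hash of an earlier checkpoint. A wrong hash reveals that the state is false, so player 1 can use a flat price, which need not fall. A state that was false at the checkpoint has the right hash only rarely. As a result, the fall needed over $a$ consecutive blocks is no greater than the fall needed over one block. Each use of this idea multiplies the length of the chain by $a$ and the number of subgames by little more than $a^2$.

### Records

A **record** consists of registers $0,\dots,k$ of $n_0$ bits each. Records form the vector space $\Omega=\mathbb F_2^n$, where $n=(k+1)n_0$. Register $k$ holds the current state, and the others hold checkpoints. We use the following notation.

- $F_t$ applies $f_t$ to register $k$ and writes the result into every register $j$ such that $a^{k-j}$ divides $t+1$.
- The **true records** are $\omega_0=0$ and $\omega_{t+1}=F_t\omega_t$.
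- For $t>0$, $\Omega_t$ is the subspace in which all registers $j$ such that $a^{k-j}$ divides $t$ are equal. We put $\Omega_0=\{0\}$. Thus $F_t$ maps into $\Omega_{t+1}$.
- $\pi_j$ is the linear map that copies register $j$ into all higher registers.
- $\mathrm{out}(\omega)$ is the first bit of register $k$.

If $t'$ is a multiple of $a^{k-j}$, then

$$\pi_j\omega=\omega\ \text{ for }\omega\in\Omega_{t'},\qquad \pi_jF_t=\pi_j\ \text{ for } t'\le t<t'+a^{k-j}-1. \tag{1}$$

We need two families of linear maps on $\Omega$, to be chosen later. The **hashes** $h_c:\Omega\to Y$ are indexed by a set $C$ of public cards, which is split into equal classes $C_0,\dots,C_{a-1}$. Elements of $Y$ are called **tags**. The **fingerprints** $\varphi_e$ are indexed by a set $E$.

The **features** are the constant function 1 and all the indicators $\mathbf 1[\varphi_e(\omega)=z]$ and $\mathbf 1[h_c(\pi_j\omega)=y]$. A **price** is a linear combination of features with coefficients in $[-\Lambda,\Lambda]$, where $\Lambda=3^{k+3}$.

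### The Price Game

Play descends a public tree of depth $k$. A node $v$ of depth $j$ has an interval of $a^{k-j}$ consecutive steps and three functions on $\Omega$: a buying price $g_v^-$, a selling price $g_v^+$ and a penalty $P_v$. The root has the interval $[0,T)$, with $g^-=0$, $g^+=\mathrm{out}$ and $P=0$.

At a node $v$ of depth $j<k$, the interval is cut into $a$ equal blocks, numbered from 0. Then:

1. Player 1 secretly chooses prices $g_{v,1},\dots,g_{v,a-1}$ and a further price $b_{v,c}$ for each $c\in C$. We put $g_{v,0}=g_v^-$ and $g_{v,a}=g_v^+$.
2. Chance deals a uniformly random public card $c$. Let $C_i$ be its class.
3. Player 2 announces a tag $y$.

Play moves to the child $v'=(v,c,y)$, whose interval is block $i$. Its functions are

$$g_{v'}^-=g_{v,i}+b_{v,c}-\operatorname*{avg}_{c'\in C_i}b_{v,c'},\qquad g_{v'}^+=g_{v,i+1}, \tag{2}$$

$$P_{v'}(\omega)=P_v(\omega)+\Lambda\,\mathbf 1[h_c(\pi_j\omega)\ne y]. \tag{3}$$

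The interval of a leaf $v$ is a single step $t$. There player 2 chooses $\omega\in\Omega_t$, and player 1 pays

$$G_v(\omega)=g_v^+(F_t\omega)-g_v^-(\omega)-P_v(\omega). \tag{4}$$

Lemma 2 turns this into a one-card game. Each hand stands for one coefficient, which is encoded by the probability of calling rather than folding with that hand. The leaves become the subgames.

Our main result, Theorem 2, is as follows. Fix $\delta>0$ and $\kappa\ge1$, and allow messages of $2^{(\log m)^\kappa}$ bits. For every $R\le m^{1/2-\delta}$ there are one-card games with at most $m$ subgames and $\mathrm{polylog}(m)$ hands that no $R$-round protocol solves to accuracy $R^{-1-\delta}/\mathrm{polylog}(m)$. Appendix Two has the proof.

### Small Subgames

The subgames just described are large, because player 2 has an action for every record. One might hope that games with small subgames escape the bound, since their pieces can be moved freely between machines. An unconditional lower bound in that setting would separate P from NC, so we give a reduction.

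A **narrow program** of length $T$ is a list of $T$ instructions acting on $\lceil(\log T)^{3/2}\rceil$ bits, all initially zero. Each instruction overwrites one bit with the NAND of two bits. The output is the final value of the first bit.

**Sequentiality assumption.** *There is no $\delta>0$ for which narrow programs can be evaluated in parallel time $T^{1-\delta}$ with polynomially many processors.*

The memory is large enough that polynomially many processors cannot tabulate its states. If the assumption failed, every hash chain fitting in this memory could be sped up by a polynomial factor. Assumptions of the same kind, with larger memory, underlie verifiable delay functions (Boneh et al. 2018).

Theorem 3 turns a narrow program into a one-card game with $N=T^{2+o(1)}$ histories in total and $N^{o(1)}$ hands. Under the assumption, such games cannot be solved in parallel time $N^{1/2-\delta}$ with polynomially many processors. To shrink the subgames, we have player 1 supply a short proof that $G_v\le0$. This requires hashes whose nearly optimal collision probability itself has a short proof. Appendix Three constructs them.

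## Comparison to Earlier Lower Bounds

The closest work on games is (Feige and Kilian 1997), in which a referee checks a long computation through secret algebraic fingerprints of its intermediate states. We take that idea from them. Their games have a constant gap in value, but their size is superpolynomial in the length of the computation, so they give no bound of the form $N^{\Omega(1)}$. The P-completeness of linear programming (Dobkin, Lipton, and Reiss 1979) does not address games with few hands.

In convex optimization, polynomial lower bounds on rounds are known for local oracles (Nemirovski 1994), for distributed methods with restricted updates (Arjevani and Shamir 2015), and for a class of interior point methods (Todd and Ye 1996). The bound of (Assadi, Karpov, and Zhang 2019) covers arbitrary protocols in low dimension, but gives at most logarithmically many rounds. Theorem 2 covers arbitrary protocols, on instances whose pieces are joined in a tree through polylogarithmically many variables.

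Several other ingredients are borrowed. Prices spanned by a few features come from approximate dynamic programming (Schweitzer and Seidmann 1985). The repeated exposure of a false history resembles tree codes (Schulman 1996). Lemma 5 is the pointer chasing argument of (Nisan and Wigderson 1993). Appendix Three uses certificates in the style of (Sherali and Adams 1990), and its hashes place Reed–Solomon codewords on the diagonals of a matrix, as in (Roth 1991). To our knowledge, the recursion in Lemma 4 and the certificate in Lemma 6 are new.

## Results

The table collects the bounds. The first two rows count rounds, at accuracy $1/m$ and with messages of $2^{(\log m)^\kappa}$ bits. The last row is parallel time with polynomially many processors, at accuracy $1/N$.

| Games | Necessary | Sufficient |
|---|---|---|
| $m$ subgames of width $o((\log m)^{\kappa-1})$ | 1 | 1 |
| $m$ subgames of width $(\log m)^{O(\kappa/\delta)}$ | $m^{1/2-\delta}$ | $\sqrt m\,\mathrm{polylog}(m)$ |
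| $N$ histories, $N^{o(1)}$ hands | $N^{1/2-\delta}$ (conditional) | $\sqrt N\,\mathrm{polylog}(N)$ |

The first row comes from tabulation (Appendix One). It shows that the number of hands in Theorem 2 is optimal up to the power of the logarithm. The last upper bound is the standard one, obtained by running an interior point method (Renegar 1988) on the sequence form (Koller, Megiddo, and von Stengel 1994) with parallel linear algebra.

These are worst-case results, and they do not say that hold'em itself is hard to parallelize. The full $\sqrt m$ bound requires accuracy near $m^{-1/2}$. We do not determine the number of rounds needed at constant accuracy.

## Appendix One: Interior Point Proof

We use the sequence form. An **entry sequence** of a subgame $S$ is the sequence of one player's actions on the way to a root of $S$. Each player has at most $H$ of them, where $H$ bounds the width. We write $I$ for those of player 1 and $J$ for those of player 2. By perfect recall, each information set in $S$ follows a unique entry sequence of its owner.

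Let $x_S$ be a realization plan of player 1 in $S$, including the weights $p_I\in[0,1]$ of the entry sequences. Let $c_J(x_S)$ be the counterfactual value of the roots with entry sequence $J$ when player 2 responds optimally in $S$. It is concave in $x_S$ and lies in $[-H,H]$. For $z_S=(p,r)$ with all $r_J\in[-H,H]$, define

$$\phi_S(z_S)=\min_{x_S\text{ with entry weights }p}\ \sum_J\max\{0,\ r_J-c_J(x_S)\}.$$

Let $z=(z_S)_S$, which ranges over a box of dimension at most $2mH$. For realization plans $x,y$ in the trunk, let $u_0(x,y)$ be the payoff from terminal histories in the trunk. Define

$$\phi_0(z)=\min_x\max_y\Big[H\sum_{S,I}|x_I-p_{S,I}|-u_0(x,y)-\sum_{S,J}y_Jr_{S,J}\Big].$$

All these functions are convex. Put $\phi=\phi_0+\sum_S\phi_S$.

**Lemma 1.** *The minimum of $\phi$ is $-V$. Given any $z$, the machines can produce, without communicating, a strategy for player 1 that guarantees $-\phi(z)$.*

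*Proof.* Take the minimizing plans $x$ and $x_S$, and combine their behavior strategies. Changing an entry weight from $p_{S,I}$ to $x_I$ changes the payoff in $S$ by at most $H|x_I-p_{S,I}|$. So against any opponent with trunk plan $y$, the combined strategy earns at least

$$u_0(x,y)+\sum_{S,J}y_Jc_J(x_S)-H\sum_{S,I}|x_I-p_{S,I}|.$$

Since $y_Jc_J\ge y_Jr_J-\max\{0,r_J-c_J\}$, this is at least $-\phi(z)$. Hence $\phi\ge-V$.

Conversely, let $z$ consist of the entry weights and the values $c_J$ of an optimal strategy. Then every $\phi_S$ is zero and $\phi_0(z)\le-V$. □

**Theorem 1.** *A game with $m$ subgames of width at most $H$ can be solved to accuracy $\epsilon\le 1/2$ in $O(\sqrt{mH}\log(mH/\epsilon))$ rounds, with messages of $O(H^2\log(mH/\epsilon))$ bits.*

*Proof.* Each of $\phi_0$ and the $\phi_S$ is bounded in absolute value by a known $U=O(mH^2)$. Give each an epigraph variable, bounded above by $U+1$, and minimize the sum of these variables.

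Every convex body in $\mathbb R^d$ has an $O(d)$-self-concordant barrier (Nesterov and Nemirovskii 1994). The sum of such barriers for the truncated epigraphs has parameter $\nu=O(mH)$. Start at the center of the box, with every epigraph variable equal to $U+\frac12$. The feasible set contains a ball of radius $\frac12$ about this point and has diameter $\mathrm{poly}(mH)$. The two-phase short-step barrier method therefore reaches accuracy $\epsilon$ in $O(\sqrt\nu\log(mH/\epsilon))$ Newton steps (Renegar 2001, Section 2.4).

For each step, every machine broadcasts the gradient and Hessian of its own barrier, which is $O(H^2)$ numbers. All machines know the trunk's barrier, so all can compute the step.

Rounding is handled as usual. Along the paths of both phases, the gradient of the barrier has norm $\mathrm{poly}(mH/\epsilon)$. By self-concordance, a feasible displacement $\Delta$ from a point with gradient $g$ has local norm $O(\nu+|\langle g,\Delta\rangle|)$. Also, the unit ball of the local norm is feasible. So the eigenvalues of the Hessian lie between $1/\mathrm{poly}(mH/\epsilon)$ and $\mathrm{poly}(mH/\epsilon)$ near these paths. Rounding to $O(\log(mH/\epsilon))$ bits thus changes each step by an arbitrarily small constant in the local norm, which the short-step analysis tolerates.

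Finally apply Lemma 1, and repeat with the players exchanged. □

The functions $\phi_0$ and $\phi_S$ are $H$-Lipschitz in the $\ell_1$ norm. So each machine could instead broadcast a table of $\phi_S$ on a grid, using $(mH/\epsilon)^{O(H)}$ bits and one round. This gives the first row of the table.

## Appendix Two: Proof of the Round Lower Bound

**Definition 4.** *A **linear tree game** is played on a public tree of depth $k$. At each node, including the leaves, player 1 secretly chooses $D$ numbers in $[0,1]$. Public moves of chance and player 2 select the next node. At a leaf, player 2 chooses one of finitely many actions. Player 1 then pays an affine function, determined by the leaf and the action, of the numbers chosen along the path. The **cost** is the minimax expected payment.*

Because payments are affine, player 1 has no need to randomize.

**Lemma 2.** *Suppose all coefficients and constant terms in a linear tree game have absolute value at most $A$. Then there is a one-card game with $H=(k+1)D+1$ hands whose value is $-\mathrm{cost}/(AH)$. It has one subgame per leaf, which depends only on the payments at that leaf. Its trunk does not depend on the payments.*

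*Proof.* There is a hand $(j,l)$ for each depth $j$ and each $l\le D$, and one further hand $*$. At each node, player 1 first folds or calls. Folding at depth $j$ ends the game, with payoff 0 for a hand of the form $(j,l)$ and $-1$ for any other hand. After a call, the public moves proceed as before.

After player 2's final action, hand $(j,l)$ receives $-1/A$ times the coefficient of the $l$th number chosen at depth $j$. Hand $*$ receives $-1/A$ times the constant term.

Since $-1$ is the lowest possible payoff, we may assume that player 1 never folds for $-1$. What remains of a strategy is, for each node $v$ of depth $j$ and each $l$, the probability of calling at $v$ with hand $(j,l)$. Identify this probability with the $l$th number chosen at $v$. Player 2 acts only after calls, and so has the same strategies in both games. For every pair of strategies, the expected payoff is $-1/(AH)$ times the expected payment. □

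The price game becomes a linear tree game when each coefficient is written as $\Lambda(2\xi-1)$ with $\xi\in[0,1]$. Here $D$ is $a-1+|C|$ times the number of features. Each coefficient enters (4) with a multiplier in $[-1,1]$, so we can take $A=3\Lambda H$.

**Lemma 3.** *If the output is 1, player 2 can secure an expected payment of $1/T$ in the price game, choosing the true record at the leaf.*

*Proof.* At a node $v$ with interval $[t',t'')$, player 2 answers the card $c$ with the tag $h_c(\omega_{t'})$. By (1), the true record then incurs no penalty at the leaf.

Put $M_v=g_v^+(\omega_{t''})-g_v^-(\omega_{t'})$, and average $M_{v'}$ over the card dealt at $v$. The terms $b_{v,c}$ in (2) cancel within each class, and the remaining terms telescope. The average is therefore $M_v/a$. At the root $M_v=1$, and at a leaf $M_v$ is the payment. □

For $\Delta\in\Omega$, let $d(\Delta)$ be the fraction of fingerprints with $\varphi_e(\Delta)\ne0$, and let $\rho(\Delta)$ be the fraction of cards with $h_c(\Delta)=0$. Put $d_t(\omega)=d(\omega-\omega_t)$ and $\gamma=1/(6a^2)$. We will use four conditions, required for all $c$, $j$ and $t$:

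- **(A)** $d(\Delta)\rho(\Delta)\preceq d(\Delta)/(6a)$.
- **(B)** $\mathbf 1[h_c(\pi_j\Delta)\ne0]\preceq(1+\gamma)\,d(\Delta)$.
- **(C)** $\mathrm{out}(\Delta)\preceq(1+\gamma)\,d(\Delta)$.
- **(D)** $d_{t+1}(F_t\omega)\preceq(1+\gamma)\,d_t(\omega)$.

In this appendix $\preceq$ means pointwise $\le$. Appendix Three reuses the next proof with a stronger meaning.

**Lemma 4.** *Suppose (A)–(D) hold and the output is 0. Then player 1 can choose prices so that $G_v\preceq0$ on $\Omega_t$ at every leaf $v$, where $t$ is the step of $v$.*

*Proof.* We work down the tree. To a node $v$ of depth $j$ with interval $[t',t'')$ we attach a number $\alpha\in[0,2\cdot3^j]$ and a function $q$. We maintain that $q\circ F_t=q$ for every step $t$ in the interval, and that

$$g_v^-+P_v\succeq(1+\tfrac1a)\,\alpha\,d_{t'}+q\quad\text{on }\Omega_{t'}, \tag{5}$$

$$g_v^+\preceq\alpha\,d_{t''}+q. \tag{6}$$

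At the root take $\alpha=2$ and $q=0$. Both sides of (5) vanish on $\Omega_0$. Inequality (6) follows from (C), because $\mathrm{out}(\omega_T)=0$.

At a leaf, (5), (6) and (D) give the conclusion:

$$G_v\preceq\alpha\,(d_{t+1}\circ F_t)-(1+\tfrac1a)\,\alpha\,d_t\preceq0.$$

It remains to pass from an internal node $v$ to its children.

*Choice of prices.* Let $t_0<\dots<t_a$ be the endpoints of the blocks of $v$. Call $h_c(\omega_{t_0})$ the **right tag** for $c$, and define

$$W_c(\omega)=\mathbf 1[h_c(\pi_j\omega)\ne h_c(\omega_{t_0})],\qquad \overline W_i=\operatorname*{avg}_{c\in C_i}W_c.$$

Put

$$\alpha_i=(1+\tfrac1a)^{a-i}\alpha,\qquad \beta_i=\frac{\alpha_i}{1+\gamma}-\alpha_{i+1},\qquad q_i=q-\sum_{l=i}^{a-1}\beta_l\overline W_l.$$

Then $\alpha_i\le3\alpha$ and $0\le\beta_i\le3\alpha/a$. Since $\beta_i\ge\alpha_i-\alpha_{i+1}-\gamma\alpha_i$, we also have

$$\sum_{i=0}^{a-1}\beta_i\ge\alpha_0-\alpha-3a\gamma\alpha=\alpha_0-\alpha-\frac{\alpha}{2a}. \tag{7}$$

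Player 1 chooses $g_{v,i}=\alpha_id_{t_i}+q_i$ for $0<i<a$, and $b_{v,c}=-\beta_iW_c$ for $c\in C_i$.

*The start of each block.* We claim that for $0\le i<a$,

$$g_{v,i}+P_v\succeq\alpha_id_{t_i}+q_i\quad\text{on }\Omega_{t_i}. \tag{8}$$

For $i>0$ this says only that $P_v\succeq0$. For $i=0$, write $d$ and $\rho$ for their values at $\omega-\omega_{t_0}$. By (1), $\sum_l(1-\overline W_l)=a\rho$ on $\Omega_{t_0}$. Also $W_c\succeq W_cd=d-(1-W_c)d$. Using the bound on $\beta_l$, then (A) and (7), we get

$$\sum_l\beta_l\overline W_l\ \succeq\ \Big(\sum_l\beta_l\Big)d-3\alpha\rho d\ \succeq\ \Big(\alpha_0-\alpha-\frac\alpha a\Big)d.$$

So $\alpha_0d+q_0\preceq(1+\frac1a)\alpha d+q$, and (8) follows from (5).

*The children.* Let $v'=(v,c,y)$ with $c\in C_i$. By (2), (3) and (8), on $\Omega_{t_i}$ we have

$$g_{v'}^-+P_{v'}\succeq\alpha_id_{t_i}-\beta_iW_c+\Lambda\,\mathbf 1[h_c(\pi_j\omega)\ne y]+q_{i+1}. \tag{9}$$

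We also have

$$g_{v'}^+\preceq\alpha_{i+1}d_{t_{i+1}}+q_{i+1}, \tag{10}$$

with equality if $i<a-1$, and by (6) if $i=a-1$. The function $q_{i+1}$ is unchanged by the steps of block $i$. For $i<a-1$ this follows from (1), and for $i=a-1$ it holds because $q_a=q$.

If $y$ is the right tag, attach $\alpha_{i+1}$ and $q_{i+1}$ to $v'$. The indicator in (9) equals $W_c$, and $\Lambda\ge\beta_i$. So (9) and (10) give (5) and (6) for $v'$.

If $y$ is a wrong tag, attach the number 0 and the function $q_{i+1}+\alpha_{i+1}$. The indicator in (9) is now at least $1-W_c$. By (1) we have $\pi_j\omega_{t_i}=\omega_{t_0}$, so (B) gives $\alpha_id_{t_i}\succeq(\beta_i+\alpha_{i+1})W_c$. Hence

$$g_{v'}^-+P_{v'}\succeq\alpha_{i+1}W_c+\Lambda(1-W_c)+q_{i+1}\succeq\alpha_{i+1}+q_{i+1}.$$

This is (5) for $v'$. Inequality (6) follows from (10) and $d\preceq1$.

*Size of the coefficients.* Each $d_t$ and each $W_c$ is a combination of features whose coefficients have absolute sum at most 2. So a node of depth $j$ adds at most $9\alpha\le18\cdot3^j$ to the absolute sum for $q$. Every chosen price therefore has absolute sum at most $9\cdot3^k+4\cdot3^k\le\Lambda$, and is legal. □

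**Lemma 5.** *Let $f_0,\dots,f_{T-1}$ be independent uniformly random functions. One party holds those of even index, and another holds those of odd index. They run a deterministic protocol of $T-1$ simultaneous rounds, with $L$ bits in total. Given the messages, the expected total variation distance of $x_T$ from uniform is at most $T\theta$, where $\theta=\sqrt{(L+Tn_0)/2^{n_0}}$.*

*Proof.* Extend the protocol so that in round $r$ the holder of $f_{r-1}$ also announces $x_r$. This can only increase the expected distance. Let $Z_r$ be the extended transcript of the first $r$ rounds. As in any protocol on independent inputs, the parties' inputs are independent given $Z_r$. Let $\epsilon_r$ be the expected distance of $x_{r+1}$ from uniform given $Z_r$. Then $\epsilon_0=0$.

For $r\ge1$, let $Z'$ consist of $Z_{r-1}$ and the message sent in round $r$ by the holder of $f_r$. Let $\tau(x)$ be the distance of $f_r(x)$ from uniform given $Z'$. Conditional independence has two consequences. First, $f_r$ has the same law given $Z_r$ as given $Z'$, so $\epsilon_r=\mathbb E\,\tau(x_r)$. Second, $x_r$ has the same law given $Z'$ as given $Z_{r-1}$. Therefore

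$$\epsilon_r\le\epsilon_{r-1}+\mathbb E\operatorname*{avg}_x\tau(x).$$

The values $f_r(x)$ are independent, so the mutual informations satisfy $\sum_xI(f_r(x);Z')\le I(f_r;Z')\le L+Tn_0$. By Pinsker's and Jensen's inequalities, $\mathbb E\operatorname{avg}_x\tau(x)\le\theta$. Hence $\epsilon_{T-1}\le T\theta$. □

**Theorem 2.** *For every $\delta\in(0,\frac12)$ and $\kappa\ge1$ there is a $K=O(\kappa/\delta)$ such that the following holds for all large $m$ and all $1\le R\le m^{1/2-\delta}$. There is a family of one-card games with a common trunk, at most $m$ subgames and at most $(\log m)^K$ hands, which no protocol with $R$ rounds and messages of $2^{(\log m)^\kappa}$ bits solves to accuracy*

$$\epsilon=R^{-1-\delta}(\log m)^{-K}.$$

*In particular, accuracy $m^{-1/2}$ requires at least $m^{1/2-\delta}$ rounds.*

*Proof.* Put $\ell=(\log m)^{\kappa+2}$. Let $r$ be the power of two in $[6\ell,12\ell)$, and let $a=r^{\lceil1/\delta\rceil}$. Let $k$ be least such that $T=a^k\ge R+2$, so that $T\le3aR$. Let $n_0=\lceil(\log m)^\kappa+4\log m\rceil$. For large $m$, a record has $n\le\ell$ bits.

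Read a record as a polynomial over $\mathbb F_2$ of degree less than $\ell$. Let $C=Y$ be the field with $ar$ elements, and let $h_c$ be evaluation at $c$. Let $E$ be the field whose size is the power of two in $[12a^2\ell,24a^2\ell)$, and let $\varphi_e$ be evaluation at $e$.

A nonzero $\Delta$ has fewer than $\ell$ roots in either field. So $\rho(\Delta)\le1/(6a)$ and $d(\Delta)\ge1-\gamma/2\ge1/(1+\gamma)$. Conditions (A)–(D) follow, since their left sides vanish when $\Delta=0$ or $\omega=\omega_t$.

The number of leaves is $(ar)^{2k}\le T^{2+2\delta}$, which is at most $m$ for large $m$. The number of hands in Lemma 2 is $H=(\log m)^{O(\kappa/\delta)}$. By Lemmas 2–4,

$$V\ge0\ \text{ if the output is 0},\qquad V\le-\frac1{3\Lambda H^2T}\ \text{ if the output is 1}.$$

Since $\Lambda\le27\,T^\delta$, this gap exceeds $4\epsilon$ for a suitable $K$.

Suppose an $R$-round protocol solves all these games to accuracy $\epsilon$. If it outputs an equilibrium, add a round in which each machine reports its subgame's contribution to the expected payoff, to within $\epsilon/m$. In either case we have a protocol of at most $T-1$ rounds that estimates $V$ to within $2\epsilon$. It therefore finds the output with probability at least $2/3$.

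Now draw the $f_t$ uniformly at random, and fix the protocol's random bits so that it still succeeds with probability at least $2/3$. The trunk depends on no $f_t$, and a subgame with step $t$ depends only on $f_t$. So the two parties of Lemma 5 can simulate all the machines, with $L\le Tm\,2^{(\log m)^\kappa}$. As $T\le\sqrt m$, our choice of $n_0$ gives $T\theta=o(1)$. The success probability is then $\frac12+o(1)$, a contradiction. □

The proof allows machines whose steps have the same parity to pool their data. A union of subgames is again a subgame, so for any $2\le m'\le m$ we may merge the leaves into at most $m'$ subgames of width $H'=O(Hm/m')$. The lower bound becomes $(m'H')^{1/2-2\delta}$. Thus the exponent of the width in Theorem 1 is also optimal.

## Appendix Three: Proof for Small Subgames

Take a narrow program of length $T_0$, with $T_0$ large, acting on $n_0$ bits. Let $Q$ be a power of two within a factor of two of $(\log T_0)^{9/10}$. Put

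$$s=\lceil(\log T_0)^{4/5}\rceil,\qquad a=Q^{Q-s-2},\qquad k=\lceil\log_aT_0\rceil.$$

Let the $f_t$ be the instructions, padded with identity maps to length $T=a^k=T_0^{1+o(1)}$. Note that $s=o(Q)$, that $Q^{O(Q)}=T^{o(1)}$, and that $n=(k+1)n_0\le s^2\log Q$.

Let $\mathbb F=\{\theta_1,\dots,\theta_Q\}$ be the field with $Q$ elements. Pad a record $\Delta$ with zeros and split it into $s$ **words** $\Delta_0,\dots,\Delta_{s-1}$. Read each word as a polynomial over $\mathbb F$ of degree less than $s$. Take $C=\mathbb F^{Q+s-1}$ and $Y=\mathbb F^Q$. Define the partial hashes $h_c^i$ by

$$h_c^i(\Delta)_r=\sum_{l=0}^{i}\Delta_l(\theta_r)\,c_{r+l},\qquad r=1,\dots,Q,$$

and let $h_c=h_c^{s-1}$. The fingerprints are all triples $(h_c,h_{c'},h_{c''})$, so that $d=1-\rho^3$.

Each $F_t$ has the form $F_t\omega=L_t\omega+\nu_t(\omega)e_t$. Here $L_t$ is linear, $e_t$ is a fixed record, and $\nu_t(\omega)\in\mathbb F_2$ depends on two bits of $\omega$.

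The **basic views** are the maps $\Delta\mapsto\Delta_i$ and the partial hashes. The **views** at step $t$ are the maps $M\pi_j$ and $M\pi_jL_t$, where $M$ is a basic view and $0\le j\le k$. Since $\pi_k$ is the identity, these include the basic views. There are $Q^{O(Q)}$ views, and each is linear over $\mathbb F_2$ with at most $Q^Q$ values.

**Definition 5.** *A function is **local** if it is determined by $O(1)$ views. In this appendix, $f\preceq g$ means that $g-f$ is a sum of nonnegative local functions. When the relation is asserted on $\Omega_t$, the sum need equal $g-f$ only there.*

The constants hidden in $O(1)$ are absolute. Such inequalities can be added, scaled by nonnegative numbers and translated in the argument. They can also be multiplied by a function that is $\succeq0$, which we do only a bounded number of times in succession. We may substitute $\pi_j$ into an inequality that uses only basic views. We may substitute $F_t$ into one that does not use $L_t$, at the cost of the two words that determine $\nu_t$.

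Define $N_i=\mathbf 1[\Delta_i\ne0]$ and $w=\sum_iN_i$. Let $Z_c^i=\mathbf 1[h_c^i(\Delta)=0]$ and $Z_c=Z_c^{s-1}$, so that $\rho=\operatorname{avg}_cZ_c$. Put $\lambda=Q^{s-Q}=1/(aQ^2)$.

**Lemma 6.** *Using only basic views, $1-Z_c\preceq w$ and $w\rho\preceq\lambda w$.*

*Proof.* Put $Z_c^{-1}=1$. If $\Delta_l=0$ then $Z_c^l=Z_c^{l-1}$. This gives two pointwise inequalities, each involving at most four views:

$$Z_c^{l-1}-Z_c^l\le N_l,\qquad N_iZ_c^l\le N_iZ_c^{l-1}+N_lZ_c^l.$$

Summing the first over all $l$ proves $1-Z_c\preceq w$. Summing the second over $l>i$ gives

$$N_iZ_c\preceq\sum_{l\ge i}N_lZ_c^l. \tag{11}$$

Now fix $l$. For $0\le r\le Q$, let $X_{c,r}$ indicate that the first $r$ entries of $h_c^l(\Delta)$ vanish. Let $\mu_r=Q^{-z}$, where $z$ is the number of $r'>r$ with $\Delta_l(\theta_{r'})\ne0$. For $r\ge1$, fix all coordinates of $c$ except $c_{r+l}$. We claim that

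$$\operatorname*{avg}_{c_{r+l}}\ \mu_rX_{c,r}\le\mu_{r-1}X_{c,r-1}. \tag{12}$$

The first $r-1$ entries do not involve $c_{r+l}$. If $\Delta_l(\theta_r)\ne0$, exactly one value of $c_{r+l}$ makes entry $r$ vanish, and $\mu_{r-1}=\mu_r/Q$. Otherwise $\mu_{r-1}=\mu_r$ and $X_{c,r}\le X_{c,r-1}$. This proves (12).

Both sides of (12) are determined by two views: the word $\Delta_l$, and the partial hash $h_c^l$ with $c_{r+l}$ set to zero. So (12) holds with $\preceq$. Averaging over the other coordinates and chaining over $r$ gives $\operatorname{avg}_cZ_c^l\preceq\mu_0$.

A nonzero word has at most $s-1$ roots, so $N_l\mu_0\le Q^{s-1-Q}N_l$, an inequality in one view. Hence

$$\operatorname*{avg}_cN_lZ_c^l\preceq Q^{s-1-Q}N_l.$$

Average (11) over $c$ and sum over $i$. This gives $w\rho\preceq sQ^{s-1-Q}w\preceq\lambda w$. □

**Lemma 7.** *Conditions (A)–(D) and the conclusion of Lemma 4 hold in the sense of Definition 5.*

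*Proof.* We have $0\preceq\rho\preceq1$ and $0\preceq d\preceq1$. By Lemma 6,

$$d=(1-\rho)(1+\rho+\rho^2)\preceq3(1-\rho)\preceq3w,\qquad w(1-d)=w\rho^3\preceq\lambda^3w.$$

The second of these gives $w/2\preceq wd\preceq sd$, so $w\preceq2sd$. Therefore $d\rho\preceq3\lambda w\preceq6s\lambda d$. This implies (A), because $36s\le Q^2$.

Next, suppose a function $X$ satisfies $X\preceq1$ and $X\preceq6nw$. Then

$$X=Xd+X(1-d)\preceq d+6n\lambda^3w\preceq(1+12ns\lambda^3)\,d\preceq(1+\gamma)\,d.$$

The left sides of (B)–(D) are all $\preceq1$, so it suffices to bound them by $6nw$. For (C) this is immediate.

For (B) and (D), let $\Psi$ be $\pi_j$ or $F_t$, and fix a record $\omega^*$. The function $w(\Psi\omega-\Psi\omega^*)$ is $\preceq$ the number of bits in which $\Psi\omega$ and $\Psi\omega^*$ differ, as one sees word by word. Each bit of $\Psi\omega$ depends on at most two bits of $\omega$. So the indicator that it differs is $\preceq2w(\omega-\omega^*)$. Hence

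$$w(\Psi\omega-\Psi\omega^*)\preceq2n\,w(\omega-\omega^*).$$

Together with $1-Z_c\preceq w$ this gives (B). Together with $d\preceq3w$ it gives (D).

Finally consider the proof of Lemma 4. It adds nonnegative multiples of translates of (A)–(D), and of inequalities $X\succeq0$ in which $X$ is one of the following:

- $d_t$ or $1-d_t$;
- a nonnegative function of a single view $h_c\pi_j$;
- a product of one function of each of these two kinds.

All of these hold in the present sense. The only other operation is one substitution of $F_t$ into (6) at the leaf. This is allowed, because (6) is derived without (D) and so without $L_t$. □

**Theorem 3.** *Given a narrow program of length $T$, one can construct a one-card game in parallel time $T^{o(1)}$ with $T^{2+o(1)}$ processors. The game has $N=T^{2+o(1)}$ histories, $N^{o(1)}$ hands and rational payoffs of polylogarithmic length. Its value is at least 0 if the output is 0, and at most $-T^{-1-o(1)}$ if the output is 1.*

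*Hence, under the sequentiality assumption, for no $\delta\in(0,\frac12)$ can the value of one-card games with $N$ histories and at most $N^\delta$ hands be estimated to within $N^{-1/2-\delta}$ in parallel time $N^{1/2-\delta}$ with polynomially many processors.*

*Proof.* Padding changes $T$ only by a factor $T^{o(1)}$, so we keep the notation above. Let $p$ be a constant bounding the number of views in every local function used so far. This includes the features, the penalty terms, $\mathrm{out}$, and their compositions with $F_t$. Let $U=T^{o(1)}$ be an integer bound on $|G_v|$ over all legal prices.

We change the play at each leaf $v$, with step $t$. For each $p$-tuple $\mathbf M$ of views and each possible value $z$ of that tuple, player 1 chooses a number $\xi_{\mathbf M,z}\in[0,1]$. These numbers define a function on $\Omega_t$:

$$R_v(\omega)=G_v(\omega)+U\sum_{\mathbf M,z}\xi_{\mathbf M,z}\,\mathbf 1[\mathbf M\omega=z].$$

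Any function of $\mathbf M\omega$ is a linear combination of the characters $(-1)^{\langle\zeta,\mathbf M\omega\rangle}$. Let $\mathcal X_t$ be the set of distinct restrictions of these characters to $\Omega_t$, over all $\mathbf M$ and $\zeta$. Its size is at most some $S=Q^{O(Q)}$ that does not depend on $t$. Distinct characters are linearly independent, so there is a unique expansion

$$R_v=\sum_{\chi\in\mathcal X_t}\widehat R_v(\chi)\,\chi.$$

Each $\widehat R_v(\chi)$ is affine in player 1's numbers. Player 2 no longer chooses a record. Instead, player 2 either passes and is paid 0, or chooses a character $\chi\in\mathcal X_t$ and a sign and is paid $\pm\widehat R_v(\chi)$. This is again a linear tree game.

Suppose the output is 0. By Lemma 7, player 1 has prices for which every $-G_v$ is a sum of nonnegative local functions on $\Omega_t$. Group the summands by their tuples of views. Each group is at most $U$ on $\Omega_t$, because the whole sum is. So player 1 can choose the $\xi_{\mathbf M,z}$ to make $R_v$ identically zero, and the cost is at most 0.

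Suppose the output is 1. Player 2 announces tags as in Lemma 3. At the leaf, player 2 chooses each $\chi\in\mathcal X_t$ with probability $1/S$, with the sign $\chi(\omega_t)$, and passes with the remaining probability. The expected payment at the leaf is $R_v(\omega_t)/S\ge G_v(\omega_t)/S$. By Lemma 3, the cost is at least $1/(ST)$.

The number of leaves is $(|C||Y|)^k=Q^{(2Q+s-1)k}=T^{2+o(1)}$. The count of numbers per node, the count of actions per leaf and the size of the coefficients are all $T^{o(1)}$. Lemma 2 now gives a game of the stated size and value. All coefficients are integer multiples of $2^{-n}/|C|$, so the payoffs have polylogarithmic length.

The payments at a leaf depend on one instruction. They are found by expanding $T^{o(1)}$ local functions in characters, which takes time $T^{o(1)}$. All leaves can be handled in parallel.

An algorithm as in the second part of the theorem would therefore evaluate narrow programs in parallel time $T^{1-2\delta+o(1)}$ with polynomially many processors, contrary to the assumption. □
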